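\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A sharp threshold for the concentration of the excess risk in
least-squares regression over a sup-norm ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares with random design and bounded heteroscedastic residuals
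in a space of dimension $D\to\infty$ whose elements satisfy
$\|g\|_\infty^2\le K\|g\|_2^2$. The model is the sup-norm ball of radius
$\rho\ge1$ centered at the projection of the regression function. For $\rho=1$,
$K\asymp D$ and $(\ln n)^2\le D\le\sqrt n/\ln n$, Saumard showed that the square
root of the excess risk is equivalent to a deterministic point, assumed to be of
order $\sqrt{D/n}$. We find how far this extends, in the worst case over
dictionaries. Fix $\kappa\in(0,1)$. The equivalence holds as soon as
$n/K\to\infty$ and $n\ge(1+\kappa)K\ln(D\wedge\rho^2)$. Conversely, let
$K\ge(1+\kappa)D$ and $D\le n$. If $n/K\to\infty$ and
$n\le(1-\kappa)K\ln(D\wedge\rho^2)$, we construct dictionaries for which the
rescaled excess risk has any prescribed limit law on $(0,\infty)$. If $n=O(K)$,
we construct dictionaries for which it concentrates around no point. For the
unit ball and $K\asymp D$, the right range is thus $D=o(n)$, with no logarithm.
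The positive result rests on a form of the lower matrix Chernoff bound in which
the dimensional factor is exchanged for a bounded correction of small mass.

\textit{keywords}: regression, least-squares, excess risk, concentration, lower
bound, matrix Chernoff inequality, margin relation.

\textit{AMS2020}: 62G08, 60E15, 60B20.
\end{abstract}

\section{Introduction}

Upper bounds on the excess risk of an empirical risk minimizer are by now
classical (\cite{Mas07,Kol11}). A finer question is whether the excess risk is
equivalent, in probability, to a deterministic number. Such equivalents are what
one needs to identify the constants in model selection procedures
(\cite{AM09}), so it matters for which models they exist.

For a convex model with fixed design and Gaussian noise, Chatterjee \cite{Cha14}
expressed this number through the local suprema of a linear process. Van de Geer
and Wainwright \cite{vdGW17} extended his approach under a second order margin
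condition. Saumard \cite{Sau17} then treated least squares with random design
and heteroscedastic noise. His application, Corollary 8 of \cite{Sau17},
concerns the unit sup-norm ball of a space $\M$ of dimension $D$ such that
\begin{equation}
\|h\|_\infty^2\le K\|h\|_2^2\quad\text{for all }h\in\M, \label{nikolskii}
\end{equation}
with $K=c_\M^2D$. It covers the range $(\ln n)^2\le D\le\sqrt n/\ln n$.

Dimensions up to the order $n/(\ln n)^2$ have been reached for linear models
with a localized basis (\cite{Sau12,NS17}). Under (\ref{nikolskii}) alone, the
standard way to compare the empirical and true norms is the matrix Chernoff
bound, which requires $n\gtrsim K\ln D$ (\cite{Rud99,Tro12,CDL13}). The
logarithm disappears under moment or small-ball assumptions
(\cite{SV13,KM15,Oli16}), but the usual functional bases do not satisfy these
with absolute constants (\cite{Sau18}). On a ball of radius $\rho$, contraction
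arguments compare the two norms up to a remainder of order $\rho^2D/n$
(\cite{BBM05}; see \cite{KPR23} for the role of such remainders). This remainder
is as large as the excess risk under study. On the negative side, \cite{VZ23}
shows that constrained least squares can have an excess risk of suboptimal
order, which is a different matter from its concentration.

We show that the boundary, in the worst case over dictionaries, is given by
\begin{equation}
n/K\to\infty\qquad\text{and}\qquad n=K\ln(D\wedge\rho^2), \label{threshold}
\end{equation}
where the leading constant in the second relation is exact. Suppose that
$D\to\infty$, that the residuals are bounded and that the concentration point of
\cite{Sau17} is of order $\sqrt{D/n}$. If $n/K\to\infty$ and $n$ exceeds the
threshold by a fixed factor, the conclusion of \cite{Sau17} holds for every
dictionary. If $n/K\to\infty$ and $n$ falls short by a fixed factor, we
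construct sup-norm balls on which the rescaled excess risk has an arbitrary
limit law on $(0,\infty)$. If $n=O(K)$, we construct balls on which it takes two
separated values. These constructions need $D\le n$ and $K/D$ bounded away from
one. They also confirm a suspicion expressed in Section 2.3 of \cite{Sau17}: the
second order margin condition can fail for the least-squares process on a
bounded convex model.

The examples start from the vacant cells of a histogram. A polytope with one
vertex for each likely set of vacant cells lets us prescribe the estimator as a
function of that set. For the positive result, we prove that the empirical Gram
matrix becomes bounded below after adding a measure of density at most one,
whose expected mass decays in $n/K$ with the Chernoff exponent. The proof uses
the potential $\tr(e^M-I)^{-1}$. It behaves at infinity like the exponential
potential of Ahlswede and Winter \cite{AW02}, and near zero like the barrier of
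Batson, Spielman and Srivastava \cite{BSS12}. That barrier was applied to random
samples in \cite{SV13}. Matrix-valued barriers appear in \cite{CMP16}, and a
different combination of exponentials and barriers in \cite{LS17}.

Section \ref{sec:framework} gives the setting, this inequality and its
consequence for the estimator. Section \ref{sec:main} states the threshold, and
Section \ref{sec:proofs} contains the proofs.

\section{Least-squares regression on a bounded part of a linear span}
\label{sec:framework}

\subsection{Setting}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair
$(X,Y)\in\mathcal X\times\R$ with law $P$ and regression function $g_*$. The
empirical measure is $P_n$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the
norms of $L_2(P^X)$ and $L_\infty(P^X)$, $\|h\|_n^2=P_nh^2$, and $|\cdot|$ for
the Euclidean norm.

Let $\M$ be the span of an orthonormal dictionary $\varphi_1,\dots,\varphi_D$ in
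$L_2(P^X)$, and let $g^0$ be the projection of $g_*$ onto $\M$. The model $\G$
is a closed convex subset of $\M$ that contains $g^0$. With
$\gamma(g)(x,y)=(y-g(x))^2$, the estimator $\hat g$ is any measurable minimizer
of $P_n\gamma(g)$ over $\G$. The residual $\zeta(x,y)=y-g^0(x)$ is orthogonal to
$\M$, so the excess risk is
\[
P\big(\gamma(\hat g)-\gamma(g^0)\big)=\|\hat g-g^0\|^2 .
\]

\begin{condition}\label{c:noise}
$|Y-g^0(X)|\le A$ almost surely.
\end{condition}

\begin{condition}\label{c:dict}
$\|h\|_\infty^2\le K\|h\|^2$ for all $h\in\M$.
\end{condition}

\begin{condition}\label{c:radius}
$\|g-g^0\|_\infty\le\rho$ for all $g\in\G$, where $1\le\rho<\infty$.
\end{condition}

Put $\phi=(\varphi_1,\dots,\varphi_D)^\top$. Condition \ref{c:dict} says that
$|\phi(X)|^2\le K$ almost surely, and so it forces $K\ge D$.

Following \cite{Sau17}, set $\G_s=\{g\in\G:\|g-g^0\|\le s\}$ and
\[
\hat{\mathbf E}_{n,\ell}(s)=\max_{g\in\G_s}2P_n\big(\zeta\cdot(g-g^0)\big),\qquad
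\mathbf E_\ell(s)=\E\,\hat{\mathbf E}_{n,\ell}(s),\qquad
\tilde s_0=\arg\min_{s\ge0}\{s^2-\mathbf E_\ell(s)\}.
\]
The linear process has the opposite sign in \cite{Sau17}, which makes no
difference for a ball centered at $g^0$. The vector $Z=P_n(\zeta\phi)$ is
centered, and $\E|Z|^2\le A^2D/n$ under Condition \ref{c:noise}. Since
$\tilde s_0^2\le\mathbf E_\ell(\tilde s_0)$, we get
\begin{equation}
\mathbf E_\ell(s)\le2As\sqrt{D/n}\qquad\text{and}\qquad
\tilde s_0\le2A\sqrt{D/n}. \label{apriori}
\end{equation}

\subsection{On a lower isometry relation with a correction of small mass}

For $\lambda\in(0,1)$, define
\[
H(\lambda)=1-\lambda+\lambda\ln\lambda,\qquad
\Omega_\lambda=\big\{\lambda\|h\|^2\le\|h\|_n^2\text{ for all }h\in\M\big\}.
\]
The function $H$ decreases from $1$ to $0$. The matrix Chernoff bound reads
$\Prob(\Omega_\lambda^c)\le De^{-nH(\lambda)/K}$, and it says nothing when
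$n\le K\ln D$. The next result keeps the exponent and replaces the factor $D$ by
a multiple of $D/K\le1$.

\begin{theorem}\label{t:iso}
Assume Condition \ref{c:dict} and let $\lambda\in(0,1)$. There is a function
$w:\mathcal X\to[0,1]$, depending on $X_1,\dots,X_n$, such that almost surely
\begin{equation}
\lambda\|h\|^2\le\|h\|_n^2+P(wh^2)\quad\text{for all }h\in\M, \label{iso}
\end{equation}
and
\begin{equation}
\E[Pw]\le\frac{5D}{K\,(e^{nH(\lambda)/K}-1)}. \label{mass}
\end{equation}
\end{theorem}

For $\|h\|_\infty\le\rho$, the remainder in (\ref{iso}) is at most $\rho^2Pw$.
The exponent in (\ref{mass}) cannot be improved. Indeed, let $\M$ be spanned by
the indicators of $D$ disjoint sets of probability $1/K$. Applying (\ref{iso})
to each indicator gives $\E[Pw]\ge(D/K)\,\E(\lambda-KN/n)_+$, where $N$ is
binomial with parameters $n$ and $1/K$. By Stirling's formula, the last
expectation is $e^{-(1+o(1))nH(\lambda)/K}$ when $K$ and $n/K$ tend to infinity.

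\subsection{Linearization of the estimator}

The point $\tilde s_0$ is attached to the linearized estimator
\[
\tilde g=\arg\min_{g\in\G}\big\{\|g-g^0\|^2-2P_n\big(\zeta\cdot(g-g^0)\big)\big\}.
\]
In \cite{Sau17}, the quadratic process $(P_n-P)(g-g^0)^2$ is required to be
uniformly negligible. We only use (\ref{iso}), for a fixed and possibly small
$\lambda$. This is what gives the exact constant in (\ref{threshold}).

\begin{proposition}\label{p:lin}
Under Conditions \ref{c:noise}, \ref{c:dict} and \ref{c:radius}, for every
$\lambda\in(0,1)$,
\[
\E\|\hat g-\tilde g\|^2\le\frac{26A^2KD}{\lambda^2n^2}
+\frac{40\rho^2D}{\lambda K\,(e^{nH(\lambda)/K}-1)}
\qquad\text{and}\qquad
\E\big[\|\hat g-\tilde g\|^2\one_{\Omega_\lambda}\big]\le\frac{26A^2KD}{\lambda^2n^2}.
\]
\end{proposition}

\section{Main results}\label{sec:main}

We begin with the range in which concentration always holds.

\begin{theorem}\label{t:pos}
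Assume Conditions \ref{c:noise}, \ref{c:dict} and \ref{c:radius}, and suppose
that for some $\kappa>0$,
\[
n\ge(1+\kappa)K\ln(D\wedge\rho^2).
\]
There is a constant $C$, depending only on $A$ and $\kappa$, such that for all
$\delta\in(0,1]$,
\begin{equation}
\Prob\left(\big|\,\|\hat g-g^0\|-\tilde s_0\big|\ge\delta\sqrt{\frac Dn}\right)
\le\frac C{\delta^4}\left(\frac1D+\frac Kn\right). \label{pos}
\end{equation}
In particular, for fixed $A$ and $\kappa$, if $D\to\infty$, $n/K\to\infty$ and
$\tilde s_0\asymp\sqrt{D/n}$, then $\|\hat g-g^0\|/\tilde s_0\to1$ in
probability.
\end{theorem}

The threshold is suggested by histograms. With $D$ cells of probability $1/K$,
the vacant cells have total mass close to $(D/K)e^{-n/K}$, and a minimizer is
free to take the value $\rho$ there. This observation depends on a bad choice of
minimizer, and it leaves open concentration around another point. The next
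theorem has neither defect.

\begin{theorem}\label{t:neg}
Fix $\kappa\in(0,1)$. Let $D$, $K$ and $\rho$ depend on $n$, with
\[
D\to\infty,\qquad D\le n,\qquad K\ge(1+\kappa)D,\qquad 1\le\rho<\infty .
\]
Let $Y$ be uniform on $\{-1/2,1/2\}$ and independent of $X$, so that
$g_*=g^0=0$. In each of the two cases below there exist, for all large $n$, a
design distribution and a space $\M$ of dimension $D$ satisfying Condition
\ref{c:dict} with the following property. For the ball
$\G=\{g\in\M:\|g\|_\infty\le\rho\}$, we have $\tilde s_0\asymp\sqrt{D/n}$, and
the stated conclusion holds whichever minimizer $\hat g$ is selected.
\begin{enumerate}
\item[(i)] Suppose that $n/K\to\infty$ and
$n\le(1-\kappa)K\ln(D\wedge\rho^2)$, and let $\mu$ be any given probability
measure on $(0,\infty)$. Then $\|\hat g-g^0\|/a_n$ converges in law to $\mu$,
for a deterministic sequence $a_n$ such that $a_n/\tilde s_0\to\infty$.
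\item[(ii)] Suppose that $n=O(K)$. Then $(\|\hat g-g^0\|-a_n)/(b_n-a_n)$
converges in law to the uniform distribution on $\{0,1\}$, for deterministic
sequences such that $a_n\asymp b_n-a_n\asymp\rho\sqrt{D/n}$.
\end{enumerate}
\end{theorem}

Both theorems concern the worst case under Condition \ref{c:dict}, and a
particular dictionary may behave better. We do not describe the window
$n\sim K\ln(D\wedge\rho^2)$, and we do not claim that the rate in (\ref{pos}) is
optimal. For $\rho=1$ the logarithm vanishes, and we obtain at once the range of
validity of Corollary 8 of \cite{Sau17}.

\begin{corollary}\label{c:unit}
Let $\G$ be the unit sup-norm ball of $\M$ centered at $g^0$. Let $D\to\infty$
and $K=c_\M^2D$, with $c_\M$ fixed. If $D=o(n)$, Conditions \ref{c:noise} and
\ref{c:dict} hold with $A$ fixed, and $\tilde s_0\asymp\sqrt{D/n}$, then
\[
\frac{\|\hat g-g^0\|-\tilde s_0}{\tilde s_0}
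=O_\Prob\left(\Big(\frac1D+\frac Dn\Big)^{1/4}\right)=o_\Prob(1).
\]
If instead $D\asymp n$, $D\le n$ and $c_\M>1$, there are examples satisfying all
the other assumptions in which $\|\hat g-g^0\|$ is equivalent in probability to
no deterministic sequence.
\end{corollary}

Finally, consider the original process,
\[
\hat{\mathbf E}_n(s)=\max_{g\in\G_s}(P_n-P)\big(\gamma(g^0)-\gamma(g)\big),
\qquad \mathbf E(s)=\E\,\hat{\mathbf E}_n(s).
\]
The two-sided second order margin condition of \cite{vdGW17} asks that
$s^2-\mathbf E(s)$ exceed its minimum by at least $G(|s-s_0|)$, where $s_0$ is
the minimizer and $G$ is increasing and strictly convex with $G(0)=0$.

\begin{corollary}\label{c:margin}
Take the example of Theorem \ref{t:neg}(ii) with $D=n$, $K=2n$ and $\rho=1$.
There are $s_n',s_n''\in[0,1]$ with $\liminf|s_n'-s_n''|>0$ at both of which
$s^2-\mathbf E(s)$ is within $O(\sqrt{\ln n/n})$ of its infimum. Hence the
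two-sided second order margin condition holds with no function $G$ independent
of $n$, although $\G$ is convex and both $\G$ and $Y$ are bounded by one.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Three published inequalities that we use are recalled in Theorem \ref{t:tools},
at the end of this section. We write $\phi_i=\phi(X_i)$ and
$\Sigma_n=P_n(\phi\phi^\top)$, and $\preceq$ denotes the order on symmetric
matrices.

\subsection{Proofs related to Section \ref{sec:framework}}

For a positive definite $D\times D$ matrix $M$, set
\[
B(M)=(e^M-I)^{-1},\qquad \Phi(M)=\tr B(M)=\sum_{j\ge1}\tr e^{-jM}.
\]
The gradient of $\Phi$ at $M$ is $-(B+B^2)$, where $B=B(M)$.

\begin{lemma}\label{l:step}
Let $\theta>0$, $c=1-e^{-\theta}$ and $v\in\R^D$ with $|v|\le1$. Then
\[
\Phi(M+\theta vv^\top)\le\Phi(M)-\frac{c\,v^\top(B+B^2)v}{1+c\,v^\top Bv}.
\]
\end{lemma}

\begin{proof}
Since $1-e^{-\theta t}\ge ct$ on $[0,1]$, we have
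$e^{-\theta vv^\top}\preceq I-cvv^\top$. With $Q=e^{-M}$ and $z=Q^{1/2}v$, this
gives
\[
0\preceq Q^{1/2}e^{-\theta vv^\top}Q^{1/2}\preceq Q-czz^\top\prec I .
\]
By Theorem \ref{t:tools}(a) and the monotonicity of eigenvalues,
\[
\Phi(M+\theta vv^\top)\le\sum_{j\ge1}\tr(Q-czz^\top)^j=\tr(I-Q+czz^\top)^{-1}-D .
\]
By the Sherman--Morrison formula, the right-hand side equals
\[
\Phi(M)-\frac{c\,z^\top(I-Q)^{-2}z}{1+c\,z^\top(I-Q)^{-1}z}.
\]
It remains to note that $Q(I-Q)^{-1}=B$ and $Q(I-Q)^{-2}=B+B^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iso}]
Put $\theta=\ln(1/\lambda)$, $c=1-\lambda$, $a=nH(\lambda)/K$ and
$v=\phi/\sqrt K$. Then $|v|\le1$ and $P(vv^\top)=I/K$. For positive definite
$M$, define
\[
q_M(x)=c\,v(x)^\top B(M)v(x),\qquad
\Psi(M)=c\,P\Big(\frac{vv^\top}{1+q_M}\Big),\qquad
\Gamma(M)=\tr\big((B+B^2)\Psi(M)\big).
\]
Integrating Lemma \ref{l:step} gives
\begin{equation}
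P\,\Phi(M+\theta vv^\top)\le\Phi(M)-\Gamma(M). \label{drift}
\end{equation}
In particular, $0\le\Gamma\le\Phi$.

\emph{A matrix process.} Extend the design to an infinite i.i.d.\ sequence, and
let $T_1<T_2<\cdots$ be the points of an independent Poisson process of rate
one. Start from $M_0=aI$. Between the times $T_i$, let $M_t$ solve
$dM_t/dt=-\Psi(M_t)$. At time $T_i$, add $\theta v(X_i)v(X_i)^\top$.

The map $\Psi$ is smooth on the cone of positive definite matrices. Along the
flow, $M_t$ decreases and $d\Phi(M_t)/dt=\Gamma(M_t)\le\Phi(M_t)$. Jumps do not
increase $\Phi$. Hence $\Phi(M_t)\le e^t\Phi(M_0)$, which keeps the smallest
eigenvalue of $M_t$ away from zero on bounded time intervals. The process is
therefore defined and positive definite at all times. The same bound justifies
the compensation formula for the jumps, and (\ref{drift}) yields
\[
\E\Phi(M_t)-\Phi(M_0)
=\E\int_0^t\big[\Gamma(M_s)+P\,\Phi(M_s+\theta vv^\top)-\Phi(M_s)\big]\,ds\le0 .
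\]
Write $q_t=q_{M_t}$. Since $Pq_t=c\,\Phi(M_t)/K$, we obtain
\begin{equation}
\E[Pq_t]\le\frac D{K(e^a-1)}\quad\text{for all }t\ge0. \label{qt}
\end{equation}

\emph{The correction.} At time $T_n$,
\[
0\preceq M_{T_n}=aI+\frac{\theta n}K\Sigma_n-\frac{cT_n}KI
+\frac cK\int_0^{T_n}P\Big(\frac{q_t}{1+q_t}\,\phi\phi^\top\Big)\,dt .
\]
Define
\[
w(x)=\frac1n\,\E\left[\int_0^{T_n}\frac{q_t(x)}{1+q_t(x)}\,dt\;\middle|\;X_1,\dots,X_n\right].
\]
The time $T_n$ has mean $n$ and is independent of the design, so $0\le w\le1$.
Take the conditional expectation of the matrix inequality and multiply it by
$K/(\theta n)$. We find
\[
\frac{c-H(\lambda)}\theta\,I\preceq\Sigma_n+\frac c\theta\,P(w\phi\phi^\top).
\]
As $c-H(\lambda)=\theta\lambda$ and $c\le\theta$, this proves (\ref{iso}).

\emph{Its mass.} Splitting the time integral at $4n$ and using (\ref{qt}),
\[
\E[Pw]\le\frac{4D}{K(e^a-1)}+\E(T_n-4n)_+ .
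\]
Since $x_+\le e^{3x/4}$ and $\E e^{3T_n/4}=4^n$, the last term is at most
$4^ne^{-3n}\le e^{-n}$. Finally $K(e^a-1)\le K(e^{n/K}-1)\le e^n-1$, because
$K\ge1$. Thus $e^{-n}\le D/(K(e^a-1))$, and (\ref{mass}) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lin}]
Identify $\M$ with $\R^D$ through the dictionary. Let $\Pi$ be the projection
onto $\G-g^0$. It is $1$-Lipschitz and $\Pi(0)=0$. Put $\beta=\tilde g-g^0=\Pi(Z)$
and $h=\hat g-\tilde g$. The first order conditions for $\hat g$ and $\tilde g$
are $\langle\Sigma_n(\beta+h)-Z,h\rangle\le0$ and $\langle\beta-Z,h\rangle\ge0$.
Hence
\begin{equation}
\|h\|_n^2\le-\langle(\Sigma_n-I)\beta,h\rangle. \label{foc}
\end{equation}

We bound the right-hand side by a second moment computation familiar from the
theory of stable algorithms (\cite{BE02,FV18}). Let $\beta^i$ and $\beta^{ij}$
be the images under $\Pi$ of the sum $Z$ with its $i$-th term, respectively its
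$i$-th and $j$-th terms, removed. Put $d_i=\beta-\beta^i$, so that
$|d_i|\le A|\phi_i|/n$. The matrices $W_i=\phi_i\phi_i^\top-I$ satisfy
$\E W_i=0$ and $\E W_i^2\preceq KI$. We have
\[
(\Sigma_n-I)\beta=U-\bar d+\frac1n\sum_i\langle\phi_i,d_i\rangle\phi_i,
\qquad U=\frac1n\sum_iW_i\beta^i,\qquad\bar d=\frac1n\sum_id_i .
\]
Set $\Delta^2=A^2KD/n^2$. By independence of $W_i$ and $\beta^i$,
$\E|W_i\beta^i|^2\le K\,\E|\beta^i|^2\le n\Delta^2$. For $i\ne j$,
\[
\E\langle W_i\beta^i,W_j\beta^j\rangle
=\E\big\langle W_i(\beta^i-\beta^{ij}),W_j(\beta^j-\beta^{ij})\big\rangle
\le K\,\E|\beta^i-\beta^{ij}|^2\le\Delta^2 .
\]
The equality holds because each added term vanishes when integrated over
observation $i$ or over observation $j$. The first inequality uses
Cauchy--Schwarz, symmetry, and the independence of $W_i$ and
$\beta^i-\beta^{ij}$. Thus $\E|U|^2\le2\Delta^2$. Also
$\E|\bar d|^2\le A^2D/n^2\le\Delta^2$. The variables
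\[
R_1=|U-\bar d|,\qquad R_2=\Big(\frac1n\sum_i\langle\phi_i,d_i\rangle^2\Big)^{1/2}
\]
therefore satisfy $\E R_1^2\le6\Delta^2$ and $\E R_2^2\le\Delta^2$.

By (\ref{foc}) and Cauchy--Schwarz, $\|h\|_n^2\le R_1\|h\|+R_2\|h\|_n$, whence
$\|h\|_n^2\le2R_1\|h\|+R_2^2$. Suppose that $\lambda\|h\|^2\le\|h\|_n^2+r$ for
some $r\ge0$. Using $2R_1\|h\|\le\lambda\|h\|^2/2+2R_1^2/\lambda$, we get
\[
\|h\|^2\le\frac{4R_1^2}{\lambda^2}+\frac{2R_2^2}\lambda+\frac{2r}\lambda .
\]
Since $\|h\|_\infty\le2\rho$, Theorem \ref{t:iso} allows $r=4\rho^2Pw$. On
$\Omega_\lambda$ we may take $r=0$. Taking expectations gives the two bounds.
\end{proof}

\subsection{Proofs related to Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{t:pos}]
The constant $C$ may change from line to line. Put $m=n/K$ and
$\eta=(\delta/2)\sqrt{D/n}$. We may assume $m\ge1$, since otherwise (\ref{pos})
is trivial. Choose $\lambda$ with $H(\lambda)=(1+\kappa/2)/(1+\kappa)$. The
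assumption on $n$ gives
\[
(D\wedge\rho^2)\,e^{-mH(\lambda)}\le e^{-\kappa m/(2+2\kappa)}\le C/m^2 .
\]
If $\rho^2\le D$, the first bound of Proposition \ref{p:lin} yields
$\E\|\hat g-\tilde g\|^2\le CD/(nm)$. If $\rho^2>D$, we use the second bound,
together with $\Prob(\Omega_\lambda^c)\le C/m^2$ from Theorem \ref{t:tools}(b).
In both cases
\begin{equation}
\Prob(\|\hat g-\tilde g\|\ge\eta)\le\frac C{\delta^2}\,\frac Kn . \label{close}
\end{equation}

We now locate $\tilde s=\|\tilde g-g^0\|$ by the argument of \cite{Cha14}. Put
$\hat F(s)=s^2-\hat{\mathbf E}_{n,\ell}(s)$ and $F=\E\hat F$. Every value of
$\hat F$ is at least the minimum that defines $\tilde g$, and $\hat F(\tilde s)$
is at most that minimum. So $\tilde s$ minimizes $\hat F$. Since $\G$ is convex,
$\hat{\mathbf E}_{n,\ell}$ is concave. Hence $\hat F$ is convex and
$F(s)\ge F(\tilde s_0)+(s-\tilde s_0)^2$. It follows that
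$|\tilde s-\tilde s_0|<\eta$ whenever $|\hat F-F|<\eta^2/2$ at those of the
points $\tilde s_0-\eta$, $\tilde s_0$, $\tilde s_0+\eta$ that are nonnegative.

By (\ref{apriori}), these points are at most $(2A+1)\sqrt{D/n}$. For
$g\in\G_s$, the function $\zeta\cdot(g-g^0)$ is centered, is bounded by
$As\sqrt K$ and has variance at most $A^2s^2$. At each of the three points,
Theorem \ref{t:tools}(c) and (\ref{apriori}) give
\[
\Var\hat F(s)\le\frac{4A^2s^2}n\left(1+2\sqrt{\frac{KD}n}\right)
\le C\,\frac{D^2}{n^2}\left(\frac1D+\frac Kn\right).
\]
By Chebyshev's inequality,
$\Prob(|\tilde s-\tilde s_0|\ge\eta)\le C\delta^{-4}(1/D+K/n)$. Together with
(\ref{close}), this proves (\ref{pos}).
\end{proof}

We turn to the examples. From now on $Y$ is as in Theorem \ref{t:neg}, and the
design has atoms $1,\dots,D$, each of mass $1/K$. For an atom $j$, let $N_j$ be
the number of indices $i$ with $X_i=j$, and let $S_j$ be the sum of the
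corresponding responses. Set
\[
\hat V=\{1\le j\le D:N_j=0\},\qquad k=\E\,\#\hat V=D(1-1/K)^n,\qquad
\Lambda=\frac{\#\hat V}4+\sum_{j\notin\hat V}\Big(\frac{S_j}{N_j}\Big)^2,
\]
where sums over $j\notin\hat V$ range within $\{1,\dots,D\}$. Note that
$0\le\Lambda\le D/4$. The law of $(\hat V,\Lambda)$ does not depend on the rest
of the design distribution. Let $\mathcal V$ be the family of subsets of
$\{1,\dots,D\}$ with at least $k/2$ elements. In the next lemma, the function
$l$ is arbitrary within its range.

\begin{lemma}\label{l:example}
Assume that $\kappa\in(0,1)$, $(1+\kappa)D\le K\le2n$, $k\ge32$ and
$1\le\rho<\infty$. Take $L>0$ and integers $l(V)\in[4L,k/2]$, for
$V\in\mathcal V$. The design distribution can be completed, and a space $\M$ of
dimension $D$ satisfying Condition \ref{c:dict} can be chosen, so that the
following holds for $\G=\{g\in\M:\|g\|_\infty\le\rho\}$. First,
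\[
\tfrac1{50}\sqrt{D/n}\le\tilde s_0\le\sqrt{D/n}.
\]
Second, with probability at least $1-4/k-3/\sqrt{\kappa n}$, we have
$\hat V\in\mathcal V$ and every minimizer $\hat g$ satisfies
\begin{equation}
\left|K\|\hat g\|^2-\Lambda-\rho L-\frac{\rho^2L^2}{l(\hat V)}\right|
\le2\rho^2\sqrt{\#\hat V}. \label{prescribed}
\end{equation}
\end{lemma}

\begin{proof}
\emph{A polytope.} For $V\in\mathcal V$, let $J(V)$ consist of the $l(V)$
smallest elements of $V$, and set
\[
u_V=\frac L{l(V)}\one_{J(V)}+\frac{\one_V}{\sqrt{\#V}}\in[0,1/2]^D .
\]
Let $\mathcal P$ be the convex hull of the vectors $\pm u_V$. If $V'\ne V$, then
\[
0\le\langle\one_V,u_{V'}\rangle\le L+\frac{\#(V\cap V')}{\sqrt{\#V'}}
<L+\sqrt{\#V}=\langle\one_V,u_V\rangle .
\]
So $u_V$ is the only maximizer of $\langle\one_V,\cdot\rangle$ on $\mathcal P$.
With $B_2$ the Euclidean unit ball, put
\[
\B=\conv\Big(B_2\cup\big(\mathcal P+[-\tfrac1{2\rho},\tfrac1{2\rho}]^D\big)\Big).
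\]
This is a symmetric convex body with $B_2\subset\B\subset[-1,1]^D$. Its norm thus
satisfies $\max_j|u_j|\le\|u\|_\B\le|u|$. Let $\B^\circ\subset B_2$ be its polar
body.

\emph{The dictionary.} Let $\mathcal X$ be the disjoint union of
$\{0,1,\dots,D\}$ and $\B^\circ$. For a small $\epsilon>0$, spread mass
$\epsilon$ uniformly on $\B^\circ$, and give the remaining mass
$1-D/K-\epsilon$ to the atom $0$. Let $\M=\{g_u:u\in\R^D\}$, where
\[
g_u(j)=u_j\quad(1\le j\le D),\qquad g_u(0)=\epsilon\langle\one,u\rangle,\qquad
g_u(y)=\langle y,u\rangle\quad(y\in\B^\circ),
\]
and $\one=(1,\dots,1)$. We require
$\epsilon\le\min\{1/(2K),\kappa/4,n^{-3/2}\}$. Then
\begin{equation}
\|g_u\|_\infty=\|u\|_\B\le|u|\qquad\text{and}\qquad
|u|^2\le K\|g_u\|^2\le(1+2K\epsilon)|u|^2\le2|u|^2. \label{norms}
\end{equation}
Hence $\M$ has dimension $D$, Condition \ref{c:dict} holds, and
$\G=\{g_u:u\in\rho\B\}$.

\emph{The point $\tilde s_0$.} The upper bound is (\ref{apriori}) with $A=1/2$.
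Put $m=n/K\ge1/2$. For $1\le j\le D$ we have $\E S_j^2=m/4$ and
$\E S_j^4\le(m+3m^2)/16\le5m^2/16$. H\"older's inequality then gives
$\E|S_j|\ge\sqrt m/5$. The vector with coordinates
$u_j=\sign(S_j)/(10\sqrt m)$ lies in $[-1/2,1/2]^D\subset\rho\B$, and
$\|g_u\|^2\le s^2:=D/(50n)$. Given the design, the responses observed outside
$\{1,\dots,D\}$ are centered and independent of $u$. Therefore
\[
\mathbf E_\ell(s)\ge\frac2n\sum_{j=1}^D\frac{\E|S_j|}{10\sqrt m}\ge\frac D{25n}.
\]
By (\ref{apriori}),
$-\tilde s_0\sqrt{D/n}\le\tilde s_0^2-\mathbf E_\ell(\tilde s_0)
\le s^2-\mathbf E_\ell(s)\le-D/(50n)$, which is the lower bound.

\emph{A likely event.} The indicators of the events $\{N_j=0\}$ are negatively
correlated, so $\Var(\#\hat V)\le k$ and $\Prob(\hat V\notin\mathcal V)\le4/k$.
The atom $0$ has mass at least $\kappa/4$, so
\[
\Prob(S_0=0)\le\E(1+N_0)^{-1/2}\le2/\sqrt{\kappa n}.
\]
The probability that some $X_i$ falls in $\B^\circ$ is at most
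$n\epsilon\le1/\sqrt n$. We work outside these three events.

\emph{The estimator.} The minimizers are now the functions $g_u$ for which $u$
minimizes
\begin{equation}
\sum_{j\notin\hat V}N_j\Big(u_j-\frac{S_j}{N_j}\Big)^2
-2\epsilon S_0\langle\one,u\rangle+\epsilon^2N_0\langle\one,u\rangle^2
\label{criterion}
\end{equation}
over $\rho\B$. The statistics $(N_j,S_j)_{0\le j\le D}$ range over a finite set,
and neither this set nor $\B$ depends on $\epsilon$. Fix one of their values,
with $\hat V=V\in\mathcal V$ and $S_0\ne0$. Changing the signs of all responses
changes the sign of the minimizers, so we may assume $S_0>0$. Define $u^*$ by
\[
u_j^*=S_j/N_j\quad(j\notin V),\qquad u_j^*=\rho\,(u_V)_j+1/2\quad(j\in V).
\]
Then $u^*\in\rho u_V+[-1/2,1/2]^D\subset\rho\B$. Comparing a minimizer
$u^\epsilon$ of (\ref{criterion}) with $u^*$ gives
\[
0\le\sum_{j\notin V}N_j(u_j^\epsilon-u_j^*)^2
\le2\epsilon S_0\langle\one,u^\epsilon-u^*\rangle
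+\epsilon^2N_0\langle\one,u^*\rangle^2 .
\]
Let $u\in\rho\B$ be a limit point of such minimizers as $\epsilon\to0$. The
display shows that $u=u^*$ outside $V$. After division by $\epsilon$, it also
shows that $\langle\one,u-u^*\rangle\ge0$. Hence
\[
\langle\one_V,u\rangle\ge\langle\one_V,u^*\rangle=\rho\big(L+\sqrt{\#V}\big)+\#V/2 .
\]
On $\rho B_2$, the maximum of $\langle\one_V,\cdot\rangle$ is $\rho\sqrt{\#V}$,
which is strictly smaller. On $\rho\mathcal P+[-1/2,1/2]^D$, its maximum is
$\langle\one_V,u^*\rangle$, and every maximizer agrees with $u^*$ on $V$.
Therefore $u=u^*$.

By compactness, all minimizers of (\ref{criterion}) converge uniformly to $u^*$.
In view of (\ref{norms}), we can fix $\epsilon$ so small that
$\big|K\|\hat g\|^2-|u^*|^2\big|\le1$ for every minimizer and for each of the
finitely many values of the statistics. Finally,
\[
|u^*|^2=\Lambda+\rho\big(L+\sqrt{\#V}\big)
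+\rho^2\left(\frac{L^2}{l(V)}+\frac{2L}{\sqrt{\#V}}+1\right).
\]
Since $L\le\#V/4$, $\#V\ge16$ and $\rho\ge1$, this gives (\ref{prescribed}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
Condition \ref{c:dict} remains true when $K$ increases, so we may replace $K$ by
$K\wedge2n$. This preserves $K\ge(1+\kappa)D$, and in case (i) it changes nothing
for large $n$. We will see that $k\to\infty$ in both cases. Then
$\#\hat V/k\to1$ in probability, and Lemma \ref{l:example} gives
\begin{equation}
K\|\hat g\|^2=\Lambda+\rho L+\frac{\rho^2L^2}{l(\hat V)}
+O_\Prob\big(\rho^2\sqrt k\big). \label{expansion}
\end{equation}

We use $\hat V$ as a source of randomness. We have
$\Prob(\#\hat V=0)\to0$ and $\Prob(\#\hat V=D)\le e^{-D/2}$. Given any other
value of its cardinality, $\hat V$ is uniform over at least $D$ sets. Hence
$\max_V\Prob(\hat V=V)\to0$. Partition $(0,1)$ into intervals of lengths
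$\Prob(\hat V=V)$, and let $\xi(V)$ be the midpoint of the interval attached to
$V$, with $\xi(V)=1/2$ if $V$ has probability zero. Then $\xi(\hat V)$ converges
in law to the uniform distribution on $(0,1)$.

\emph{Case (i).} Here $d=D\wedge\rho^2\to\infty$, and for large $n$,
\[
k\ge De^{-n/(K-1)}\ge Dd^{-1+\kappa/2}.
\]
So $k$ and $\rho^2k/D$ are both at least $d^{\kappa/2}$, and
\[
R=\min\big\{\rho^2k/D,\ \rho,\ \sqrt k\big\}^{1/4}\to\infty .
\]
Let $\tau(V)$ be the quantile of $\mu$ of order $\xi(V)$, truncated to
$[R^{-1/4},R^{1/4}]$. The quantile function is continuous almost everywhere, so
$\tau(\hat V)$ converges in law to $\mu$. Choose
\[
L=\frac k{R^2},\qquad l(V)=\left\lceil\frac k{R\,\tau(V)^2}\right\rceil,\qquad
a_n^2=\frac{\rho^2k}{KR^3}.
\]
We have $kR^{-3/2}\le l(V)\le kR^{-1/2}+1$. Thus $l(V)\in[4L,k/2]$ for large
$n$, and
\[
\rho^2L^2/l(V)=(1+o(1))\,Ka_n^2\,\tau(V)^2
\]
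uniformly in $V$. By the definition of $R$, each of $D$, $\rho L$ and
$\rho^2\sqrt k$ is at most $Ka_n^2/R$. Since $\Lambda\le D$, (\ref{expansion})
shows that $\|\hat g\|/a_n$ converges in law to $\mu$. Moreover
$a_n^2\ge RD/K\gg D/n$.

\emph{Case (ii).} Now $K\asymp n$, so $k\asymp D$. Take $L=\lfloor k/16\rfloor$.
Set $l(V)=8L$ if $\xi(V)\le1/2$, and $l(V)=4L$ otherwise. Replacing one
observation by an independent copy changes $\Lambda$ by at most $1/2$. It leaves
$\Lambda$ unchanged unless one of the two design points lies in
$\{1,\dots,D\}$. The Efron--Stein inequality (\cite{BLM13}) gives
$\Var\Lambda\le nD/K=O(D)$. Define positive numbers $a_n$ and $b_n$ by
\[
Ka_n^2=\E\Lambda+\rho L+\rho^2L/8,\qquad Kb_n^2=\E\Lambda+\rho L+\rho^2L/4 .
\]
These two quantities and their difference are of order $\rho^2D$. By
(\ref{expansion}), up to an error $O_\Prob(\rho^2\sqrt D)$, the variable
$K\|\hat g\|^2$ equals $Ka_n^2$ when $\xi(\hat V)\le1/2$ and $Kb_n^2$ otherwise.
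The conclusion follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:margin}]
The variable $\hat s=\|\hat g-g^0\|$ lies in $[0,1]$. It minimizes
$s^2-\hat{\mathbf E}_n(s)$, because for every $s\ge0$,
\[
s^2-\hat{\mathbf E}_n(s)\ge P_n\big(\gamma(\hat g)-\gamma(g^0)\big)
\ge\hat s^2-\hat{\mathbf E}_n(\hat s).
\]
We have $|\gamma(g)-\gamma(g^0)|\le2$ on $\G$. By the bounded differences
inequality (\cite{BLM13}) and a union bound, there is
$\eta=O(\sqrt{\ln n/n})$ such that, with probability tending to one,
$|\hat{\mathbf E}_n-\mathbf E|\le\eta$ on the grid $\{0,1/n,\dots,1\}$. For
$s\in[0,1]$, let $s_+$ be the smallest grid point not below $s$. Both
$\hat{\mathbf E}_n$ and $\mathbf E$ are nondecreasing. On the above event, for
all $s\in[0,1]$,
\[
\hat s_+^2-\mathbf E(\hat s_+)
\le\hat s^2-\hat{\mathbf E}_n(\hat s)+\eta+\frac2n
\le s_+^2-\hat{\mathbf E}_n(s_+)+\eta+\frac2n
\le s^2-\mathbf E(s)+2\eta+\frac4n .
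\]
Values $s>1$ need not be considered, since $\mathbf E$ is constant on
$[1,\infty)$. By Theorem \ref{t:neg}(ii), for large $n$ this event contains a
sample with $\hat s\le a_n+(b_n-a_n)/4$ and a sample with
$\hat s\ge b_n-(b_n-a_n)/4$. Here $b_n-a_n\asymp1$. The two corresponding values
of $\hat s_+$ are the required $s_n'$ and $s_n''$.
\end{proof}

In the following statement, (a) is a form of the Golden--Thompson inequality. It
follows from the inequality of Araki \cite{Ara90} and the Lie product formula;
see also Section IX.3 of \cite{Bha97}. Part (b) is Theorem 1.1 of \cite{Tro12},
applied to the matrices $\phi_i\phi_i^\top$. Part (c) is Theorem 11.10 of
\cite{BLM13}, after rescaling.

\begin{theorem}\label{t:tools}
\begin{enumerate}
\item[(a)] For real symmetric matrices $S,T$ and every integer $j\ge1$,
\[
\tr e^{j(S+T)}\le\tr\big(e^{S/2}e^Te^{S/2}\big)^j .
\]
\item[(b)] Under Condition \ref{c:dict},
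$\Prob(\Omega_\lambda^c)\le De^{-nH(\lambda)/K}$ for all $\lambda\in(0,1)$.
\item[(c)] Let $\mathcal F$ be a separable class of functions with $Pf=0$ and
$|f|\le b$, and let $W=\sup_{f\in\mathcal F}\sum_{i=1}^nf(X_i,Y_i)$. Then
$\Var W\le n\sup_{f\in\mathcal F}Pf^2+2b\,\E W$.
\end{enumerate}
\end{theorem}

\end{document}
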